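# Classification of the Dynamical Extensions of the Kullback–Leibler Divergence to Full-Rank Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gour proved that the Kullback–Leibler (KL) divergence has a single additive extension to classical channels. We determine all its additive extensions to finite-dimensional quantum channels, on pairs with positive definite Choi matrices. On such pairs, every channel relative entropy that reduces to the KL divergence is an average of regularized state relative entropies. The averaging measure is unique, and every measure occurs. Hence a quantum extension of the KL divergence has a single extension to these pairs if and only if it is extreme. We also show that every additive quantum Rényi divergence of order $\alpha>1$ that obeys data processing has a single extension to these pairs, whereas the Petz and sandwiched divergences of order $\alpha<1$ do not. Under lower semicontinuity, the uniqueness statements hold for all pairs of channels. The main tool is an exact simulation of a pair of quantum channels by a pair of classical–quantum channels.

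## I. Introduction

A measure of distinguishability should not increase under processing, and it should add over independent systems. For probability distributions with bounded likelihood ratios, these two requirements leave only averages of Rényi divergences [2]. For quantum states there is more freedom. The additive extensions of the KL divergence form a convex set, whose smallest element is the Umegaki relative entropy and whose largest is the Belavkin–Staszewski relative entropy [3–5]. Sets of this kind are studied in [6, 7].

Gour [1] imposed the same requirements on pairs of channels. His main theorem says that a classical channel relative entropy that reduces to the KL divergence, and is continuous in its second argument, must be
$$
\mathbb D(\mathcal M\|\mathcal N)=\max_x D_{\rm KL}\big(\mathcal M(|x\rangle\langle x|)\,\big\|\,\mathcal N(|x\rangle\langle x|)\big).\tag{1}
$$
For quantum channels he obtained lower and upper bounds.

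Other work has shown that particular channel extensions coincide. Amortization [8] equals regularization for the Umegaki relative entropy [9], for the sandwiched Rényi divergences of order above one [10], and for the geometric divergences [11]. These regularizations are therefore additive [12]. Recently, the regularized sandwiched divergence was shown to be continuous at order one [13–15]. None of these results limits the other functions that satisfy the axioms.

In this paper we find the quantum form of (1). On pairs with positive definite Choi matrices, the channel relative entropies that reduce to the KL divergence are exactly the functions
$$
\mathbb D(\mathcal M\|\mathcal N)=\int \mathbf D^{\rm reg}(\mathcal M\|\mathcal N)\,d\mu(\mathbf D).
$$
Here $\mathbf D$ ranges over the additive extensions of the KL divergence to quantum *states*, and $\mu$ is a unique probability measure. On classical channels every integrand equals (1). The formula yields a necessary and sufficient condition for uniqueness. We also treat Rényi divergences, whose classical counterpart was raised as a question in [1].

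Our construction builds on port-based teleportation [16, 17], on the idea of reusing its ports [18], and on the de Finetti state of the post-selection technique [19]. The new step is to recover the distinguishability left behind by a *failed* teleportation, without introducing any simulation error.

Section II fixes notation. Sections III and IV state the results, and Section V concludes. The proofs are in the Supplemental Material.

## II. Preliminaries

### A. Notations

Systems are finite dimensional and $\log$ has base two. A *box* is a pair $E=(\mathcal M,\mathcal N)$ of channels from $A$ to $B$, and $d=|A|$. A *state box* has trivial input, and $1$ denotes the trivial box. We write $E\succeq F$ if one superchannel maps both members of $E$ to the corresponding members of $F$. Boxes with $E\succeq F\succeq E$ are *equivalent*.

Tensor products and linear combinations of boxes are taken componentwise. The symbol $\oplus$ denotes a sum with a classical output flag. For $Q\ge0$ and a state box $S$, the pair of maps $\psi\mapsto{\rm Tr}[Q\psi]\,S$ is denoted by $Q\cdot S$. Inequalities between maps refer to complete positivity (CP). The completely randomizing channel, and the box formed by two copies of it, are both denoted by $\mathcal R$.

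A box is *regular* if both Choi matrices are positive definite. It is *bounded* if $\mathcal M\le2^r\mathcal N$ for some $r$. In that case $u_r\succeq E$ [1], where
$$
u_r=\big((1,0),\,(2^{-r},1-2^{-r})\big).
$$

The box $\bigvee_xF_x$ acts on the direct sum of the input spaces: it measures $x$ and applies $F_x$. It is a least upper bound of the $F_x$, since a superchannel can measure $x$ first. Tensor products distribute over $\bigvee$. A *cq box* has the form $T=\bigvee_xT_x$ with state boxes $T_x$.

### B. Divergences

A *channel relative entropy* [1] is a function $\mathbb D$ from boxes to $[0,\infty]$ that is monotone under $\succeq$, additive under $\otimes$, and satisfies $\mathbb D(u_1)=1$. A *quantum relative entropy* $\mathbf D$ is defined in the same way on state boxes. Either has *order $\alpha$* if it equals the Rényi divergence $D_\alpha$ on classical state boxes, where $D_1=D_{\rm KL}$. An *extension* of $\mathbf D$ is a channel relative entropy that equals $\mathbf D$ on state boxes.

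The regularized and amortized divergences are
$$
\mathbf D^{\rm reg}(E)=\sup\Big\{\tfrac1n\mathbf D(S):E^{\otimes n}\succeq S\Big\},\qquad
\mathbf D^{A}(E)=\sup_{S}\big\{\mathbf D(E(S))-\mathbf D(S)\big\}.
$$
In the first formula $S$ is any state box. In the second, $S=(\rho,\sigma)$ is a state box on $RA$ with $\mathbf D(S)<\infty$, and $E(S)=(\mathcal M(\rho),\mathcal N(\sigma))$.

By the axioms, every extension of $\mathbf D$ is at least $\mathbf D^{\rm reg}$. The function $\mathbf D^A$ is always an extension [8, 12]. Its monotonicity follows from data processing. Its additivity follows by using product inputs for one inequality, and by applying the two factors in turn for the other.

## III. Channel Relative Entropies of Order One

### A. Simulation by classical–quantum channels

The first theorem says that a quantum input can be replaced by a classical one at almost no net cost.

**Theorem 1 (Simulation).** *Let $\mathbf D$ be a quantum relative entropy of order one, $E$ a regular box, and $\delta>0$. There exist a bounded cq box $T$ and a bounded state box $Z$ such that*
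$$
T\succeq E\otimes Z\qquad\text{and}\qquad\max_x\mathbf D(T_x)-\mathbf D(Z)\le\mathbf D^{\rm reg}(E)+\delta .
$$

### B. Classification and uniqueness

Let $\mathfrak K$ be the set of restrictions to regular state boxes of the quantum relative entropies of order one. It is convex, and compact for pointwise convergence. A regular box $E$ has positive definite outputs once the reference system is restricted to its support. Hence $\mathbf D^{\rm reg}(E)$ depends only on the restriction of $\mathbf D$, and defines a function on $\mathfrak K$.

> **Theorem 2 (Classification of the channel KL relative entropies).** *Let $\mathbb D$ be a channel relative entropy that reduces to the KL divergence on classical states. There is a unique Radon probability measure $\mu$ on $\mathfrak K$ such that*
> $$\mathbb D(E)=\int_{\mathfrak K}\mathbf D^{\rm reg}(E)\,d\mu(\mathbf D)\qquad\text{for every regular box }E.\tag{2}$$
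> *The integrand is continuous, and $\mu$ is determined by the values of $\mathbb D$ on regular cq boxes. Conversely, every Radon probability measure on $\mathfrak K$ arises from some such $\mathbb D$.*

*Remark.* No continuity of $\mathbb D$ is assumed. The proof also gives (1) for all classical boxes, regular or not.

Call a quantum relative entropy $\mathbf D$ of order one *extreme* if, in every decomposition $\mathbf D=t\mathbf D'+(1-t)\mathbf D''$ into quantum relative entropies of order one with $0<t<1$, the two terms agree on regular state boxes.

**Corollary 1 (Uniqueness criterion).** *Let $\mathbf D$ have order one. The following are equivalent:*

1. *$\mathbf D$ is extreme.*
2. *Every extension of $\mathbf D$ equals $\mathbf D^{\rm reg}$ on all regular boxes.*
3. *All extensions of $\mathbf D$ agree on regular cq boxes.*

The Umegaki and Belavkin–Staszewski relative entropies are extreme, being the smallest and the largest of order one. Their arithmetic mean is not extreme, so it has several extensions.

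## IV. Rényi Orders

### A. Uniqueness above order one

Above order one, extremality is not needed. Let $\tau_n=\int\omega^{\otimes n}d\omega$, integrated over the uniform probability measure on the states of $A$. Let $S_n$ be the state box obtained by sending a purification of $\tau_n$ through $E^{\otimes n}$.

**Theorem 3.** *Let $\mathbf D$ be any quantum relative entropy of order $\alpha\in(1,\infty)$, and let $\mathbb D$ be an extension. For every regular box $E$ and every $n\geq1$,*
$$
\frac{\mathbf D(S_n)}n\le\mathbf D^{\rm reg}(E)\le\mathbb D(E)\le\frac{\mathbf D(S_n)}n+\frac{1}{n(\alpha-1)}\log\binom{n+d^2-1}{n}.
$$
*In particular, $\mathbb D(E)=\mathbf D^{\rm reg}(E)$.*

**Corollary 2.** *Let $\mathbf D$ have order $\alpha\in[1,\infty)$.*

1. *The equality $\mathbf D^A=\mathbf D^{\rm reg}$ holds on regular boxes. It holds on all boxes if $\mathbf D$ is jointly lower semicontinuous.*
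2. *Suppose that $\mathbf D$ is jointly lower semicontinuous, and that either $\alpha>1$ or $\mathbf D$ is extreme of order one. Then $\mathbf D^{\rm reg}$ is its only jointly lower semicontinuous extension, on all boxes.*

### B. Failure below order one

**Theorem 4.** *Let $\mathbf D$ be the Petz Rényi divergence of order $\alpha\in(0,1)$, or the sandwiched one of order $\alpha\in[\frac12,1)$. Then $\mathbf D$ has two extensions that differ on a regular pair of qubit channels.*

## V. Outlook

### A. Some applications

Corollary 2 is the chain rule
$$
\mathbf D(\mathcal M(\rho)\|\mathcal N(\sigma))\le\mathbf D(\rho\|\sigma)+\mathbf D^{\rm reg}(\mathcal M\|\mathcal N).
$$
It was proved for particular divergences in [9–11]. For regular boxes and orders $\alpha\ge1$, it now follows from the axioms alone.

The limit as $\alpha\downarrow1$ of the amortized sandwiched divergences is an extension of the Umegaki relative entropy. Thus, for regular boxes, the right continuity proved in [13–15] is an instance of Corollaries 1 and 2. Our proofs do not use those results.

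### B. Conclusions

On regular boxes, passing from states to channels adds exactly one freedom at order one, namely the measure $\mu$. Above order one it adds none. We have not classified the extensions on singular boxes without semicontinuity, or the extensions below order one.

## References

1. G. Gour, *Uniqueness and optimality of dynamical extensions of divergences*, arXiv:2006.13340.
2. X. Mu, L. Pomatto, P. Strack and O. Tamuz, arXiv:1906.02838.
3. F. Hiai and D. Petz, Commun. Math. Phys. **143**, 99 (1991).
4. K. Matsumoto, *Reverse test and characterization of quantum relative entropy*, arXiv:1010.1030.
5. G. Gour and M. Tomamichel, Phys. Rev. A **102**, 062401 (2020).
6. E. Haapasalo, arXiv:2509.18725.
7. *Characterization of additive quantum Rényi divergences*, arXiv:2612.50025.
8. M. M. Wilde, M. Berta, C. Hirche and E. Kaur, arXiv:1808.01498.
9. K. Fang, O. Fawzi, R. Renner and D. Sutter, Phys. Rev. Lett. **124**, 100501 (2020).
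10. H. Fawzi and O. Fawzi, arXiv:2007.12576.
11. K. Fang and H. Fawzi, Commun. Math. Phys. **384**, 1615 (2021).
12. K. Fang, G. Gour and X. Wang, arXiv:2110.14842.
13. J. Wang and Y. Yang, arXiv:2609.28635.
14. M. Gao, Z. Ji and C. Liu, arXiv:2609.27196.
15. L. Schmitt and D. Sutter, arXiv:2609.29885.
16. S. Ishizaka and T. Hiroshima, arXiv:0901.2975.
17. M. Studziński, S. Strelchuk, M. Mozrzymas and M. Horodecki, arXiv:1612.09260.
18. S. Strelchuk, M. Horodecki and J. Oppenheim, Phys. Rev. Lett. **110**, 010505 (2013).
19. M. Christandl, R. König and R. Renner, Phys. Rev. Lett. **102**, 020504 (2009).
20. B. Fuchssteiner, *Sandwich theorems and lattice semigroups*, J. Funct. Anal. **16**, 1 (1974).
21. R. R. Phelps, *Lectures on Choquet's Theorem*, 2nd ed. (Springer, 2001), Sec. 1.

---

# Supplemental Material

We use two classical results.

**Sandwich theorem [20].** On an abelian semigroup with a compatible preorder, let $f^-\le f^+$ be real functions. Suppose that $f^-$ is superadditive and that $f^+$ is monotone and subadditive. Then some monotone additive $f$ satisfies $f^-\le f\le f^+$.

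**Krein–Milman theorem [21].** Each point of a compact convex subset of a locally convex space is the barycenter of a Radon probability measure on the closure of the extreme points.

The first result will be applied to equivalence classes of boxes.

## Proof of Theorem 1

The case $d=1$ is trivial, so let $d\ge2$. We need four lemmas. The first concerns states only and is included for completeness.

**Lemma 1.** *Let $\mathbf D$ have order one, and let $S_j=(\rho_j,\sigma_j)$ and the classical box $(p,q)$ be bounded. Then*
$$
\mathbf D\Big(\bigoplus_jp_j\rho_j\Big\|\bigoplus_jq_j\sigma_j\Big)=D_{\rm KL}(p\|q)+\sum_jp_j\mathbf D(S_j).
$$
*Moreover, $\mathbf D^A(T)=\max_x\mathbf D(T_x)$ for every bounded cq box $T$.*

*Proof.* Let $S$ be the box on the left, and choose $r$ with $u_r\succeq S_j$ for all $j$. Fix $\eta>0$ and put
$$
n_j^+=\lceil n(p_j+\eta)\rceil,\qquad n_j^-=\max\{0,\lfloor n(p_j-\eta)\rfloor\},\qquad G^\pm=\bigotimes_jS_j^{\otimes n_j^\pm}.
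$$
Call a word of length $n$ typical if each $j$ occurs between $n_j^-$ and $n_j^+$ times. Form classical boxes $c^+$ and $c^-$ from $(p,q)^{\otimes n}$ by appending $u_{nr}$ to the atypical words and to the typical words, respectively. Then
$$
G^+\otimes c^+\succeq S^{\otimes n},\qquad S^{\otimes n}\otimes u_{nr}\succeq G^-\otimes c^-.
$$
Indeed, on typical words the required copies of $S_j$ are present, and on atypical words they are prepared from $u_{nr}$.

By the law of large numbers,
$$
D_{\rm KL}(c^+)=nD_{\rm KL}(p\|q)+o(n),\qquad D_{\rm KL}(c^-)=nD_{\rm KL}(p\|q)+nr-o(n).
$$
Apply $\mathbf D$, divide by $n$, and let $n\to\infty$ and then $\eta\to0$.

For the last claim, measuring $x$ on the input of $T$ does not increase $\mathbf D$. Appending $T_x$ then adds $\sum_xp_x\mathbf D(T_x)$, where $p$ is the law of $x$ under the first state. A fixed input $x$ attains the maximum. ∎

For nonzero $\tau\ge0$ on $A^{k}$, let $S_k(\tau)$ be the output of $E^{\otimes k}$ on a purification of $\tau/{\rm Tr}\,\tau$. Let ${\rm Sym}$ be the channel that applies a uniformly random permutation to the copies of $A$.

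**Lemma 2 (Teleportation).** *Let $n=m+k$. Let $\tau,\theta_j$ on $A^n$, $\theta$ on $A^k$, and $P_j$ on $A^m$ be nonzero positive operators. Suppose that*
$$
\psi\mapsto\tau\,{\rm Tr}\,\psi-{\rm Sym}(\psi\otimes\theta)-\sum_j{\rm Tr}[P_j\psi]\,\theta_j\tag{3}
$$
*is CP on $A^m$. Then, for some $Q\ge0$,*
$$
S_n(\tau)\succeq\frac1{{\rm Tr}\,\tau}\Big[({\rm Tr}\,\theta)\,E^{\otimes m}\otimes S_k(\theta)\ \oplus\ \bigoplus_j({\rm Tr}\,\theta_j)P_j\cdot S_n(\theta_j)\ \oplus\ Q\cdot1\Big].
$$

*Proof.* Rescale so that ${\rm Tr}\,\tau=1$, and write $|\tau\rangle,|\theta\rangle,|\theta_j\rangle$ for purifications. The channel $\psi\mapsto\tau{\rm Tr}\,\psi$ has the Stinespring isometry $|v\rangle\mapsto|\tau\rangle|v\rangle$. Its environment consists of the reference of $|\tau\rangle$ and the input.

A second Stinespring isometry is the direct sum, over orthogonal environments, of:

- $|v\rangle\mapsto(n!)^{-1/2}\,\Pi(|v\rangle|\theta\rangle)$, for each permutation $\Pi$ of $A^n$;
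- $|v\rangle\mapsto|\theta_j\rangle\otimes P_j^{1/2}|v\rangle$, with the last factor in the environment;
- a Stinespring operator of (3).

After enlarging the second environment if necessary, an isometry between the environments maps the first dilation to the second. It commutes with channels acting on $A^n$, so it can be applied to the reference of $S_n(\tau)$ and the input.

Apply it and measure the summand. In the first case undo $\Pi$ on $B^n$. In the second discard the last factor. In the third discard everything. ∎

Let $\mathfrak H$ be the affine space of unit-trace Hermitian matrices on $A$, of dimension $\kappa=d^2-1$. Let $\mathfrak D\subset\mathfrak H$ be the set of states. For a smooth function $\varphi$ on $\mathfrak H$ and a Hermitian $X$, put
$$
\tau_n(\varphi)=\int_{\mathfrak D}\omega^{\otimes n}\varphi(\omega)\,d\omega,\qquad
\mathcal L_X\varphi=-{\rm div}\big(\varphi(\omega)(X-\omega\,{\rm Tr}X)\big).
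$$
Here $d\omega$ is Lebesgue measure. Note that $\mathcal L_X$ is linear in $X$.

**Lemma 3.** *If $\varphi\ge0$, then the following map is CP:*
$$
\psi\mapsto\tau_n\Big(\varphi\,{\rm Tr}\,\psi+\frac1n\mathcal L_\psi\varphi\Big)-{\rm Sym}\big(\psi\otimes\tau_{n-1}(\varphi)\big).
$$

*Proof.* The derivative of $\omega^{\otimes n}$ in the direction $\psi-\omega{\rm Tr}\,\psi$ is
$$
n\big[{\rm Sym}(\psi\otimes\omega^{\otimes(n-1)})-\omega^{\otimes n}{\rm Tr}\,\psi\big].
$$
By the divergence theorem on the convex body $\mathfrak D$, the map in the statement equals
$$
\psi\mapsto\frac1n\int_{\partial\mathfrak D}\varphi(\omega)\,\langle\nu(\omega),\psi-\omega{\rm Tr}\,\psi\rangle\,\omega^{\otimes n},
$$
where $\nu$ is the inward unit normal. By convexity, the linear functional of $\psi$ under the integral is nonnegative on states. The map is thus an integral of CP maps. ∎

For constant $\varphi$, Lemmas 2 and 3 give the known success probability $n/(n+\kappa)$ of port-based teleportation [17]. We will need nonconstant $\varphi$ to control the failures.

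A *frame* is a finite POVM $\{P_l\}$ together with matrices $X_l\in\mathfrak H$ such that $\psi=\sum_l{\rm Tr}[P_l\psi]X_l$ for all $\psi$. By duality,
$$
Q=\sum_l{\rm Tr}[QX_l]\,P_l\qquad\text{for all }Q.\tag{4}
$$
Fix one frame $(P_j^0,Y_j)$, given by a POVM with $d^2$ linearly independent elements and its dual basis.

**Lemma 4 (Recycling).** *Let $\mathbf D$ have order one, let $E$ be regular, and let $0<\gamma\le\frac12$. There is a constant $c=c(E,\gamma)$ with the following property. Suppose that*
$$
S\succeq w\,E\otimes S_0\ \oplus\ \bigoplus_{j\ge1}Q_j\cdot S_j,\tag{5}
$$
*with finitely many bounded state boxes, $w<1$, $Q_j\geq0$ and $\sum_jQ_j=(1-w)I$. Put*
$$
H=\big(\mathbf D(S)-w\mathbf D(S_0)\big)I-\sum_{j\ge1}\mathbf D(S_j)Q_j .
$$
*Then there are a bounded cq box $T$ and a bounded state box $Z$ with $T\succeq E\otimes Z$ and*
$$
\max_x\mathbf D(T_x)-\mathbf D(Z)\le\lambda_{\max}(H)+2\gamma\big(\lambda_{\max}(H)-\lambda_{\min}(H)\big)+c(1-w).
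$$

*Proof.* **An adapted frame.** Let $\{|i\rangle\}$ be an eigenbasis of $H$, and let $Y_j'$ be the off-diagonal part of $Y_j$ in this basis. The pairs
$$
\Big((1-\gamma)|i\rangle\langle i|,\ \frac{|i\rangle\langle i|-\gamma I/d}{1-\gamma}\Big),\qquad\Big(\gamma P^0_j,\ \frac Id+\frac{Y_j'}\gamma\Big)
$$
form a frame, which we denote by $(P_l,X_l)_{l\ge1}$. It satisfies
$$
{\rm Tr}[HX_l]\le\lambda_{\max}(H)+2\gamma\big(\lambda_{\max}(H)-\lambda_{\min}(H)\big).\tag{6}
$$
Also $\|X_l\|_1\le K$ for some $K\ge1$ that depends only on $d$ and $\gamma$.

**The construction.** Choose $\beta\in(0,1)$ such that $E'=(E-\beta\mathcal R)/(1-\beta)$ is a regular box. Choose $r$ with $u_r\succeq E'$. Put
$$
q_j=K\,{\rm Tr}\,Q_j,\qquad q=\sum_jq_j=Kd(1-w),\qquad s=2q-(1-w),\qquad t=\frac{2q(1-\beta)}\beta .
$$
Two parameters $y,z\ge0$ will be fixed below. Tensor $S$, $S_0$ and every $S_j$ with $u_z$; this preserves (5) and $H$. Then add a label $j=*$ with $Q_*=0$, $q_*=q$ and $S_*=u_y$. From now on, sums over $j$ include $*$ and exclude $0$. Define
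$$
Z_1=\bigoplus_j\frac{q_j}{2q}S_j,\qquad T_0=\frac{S\oplus t\,(u_r\otimes Z_1)}{1+t},\qquad T_l=\bigoplus_j\frac{q_j-{\rm Tr}[Q_jX_l]}sS_j .
$$
The weights in $T_l$ are nonnegative and sum to one. Let $T=T_0\vee\bigvee_lT_l$ and $W=1+t+s$. The superchannel acts as follows.

- With probability $s/W$, it measures the input with $\{P_l\}$ and requests $T_l$. It outputs $j$, the box $S_j$, and a maximally mixed state on $B$.
- Otherwise it keeps the input and requests $T_0$. If it receives $S$, it implements (5), and on an outcome $j\ge1$ it adds a maximally mixed state on $B$. If it receives $u_r\otimes Z_1$, it implements $E'$ and keeps $Z_1$.

Only the label $0$ or $j$ is retained as a flag. By (4),
$$
Q_j+\sum_l\big(q_j-{\rm Tr}[Q_jX_l]\big)P_l=q_jI .
$$
The resulting box is therefore
$$
\frac1W\big[wE\otimes S_0\oplus(2q\mathcal R+tE')\otimes Z_1\big]=E\otimes Z,\qquad Z=\frac{wS_0\oplus(2q+t)Z_1}W .
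$$

**The cost.** The weight of $S_*$ is $q/s\ge\frac12$ in each $T_l$, and $t/(2+2t)<\frac12$ in $T_0$. By Lemma 1, $\max_{l\geq1}\mathbf D(T_l)-\mathbf D(T_0)$ is an affine function of $y-z$ with positive slope. Choose $y,z$ so that it vanishes. Lemma 1 then gives
$$
\begin{aligned}
W\big(\max_x\mathbf D(T_x)-\mathbf D(Z)\big)&=(1+t)\mathbf D(T_0)+s\max_{l\ge1}\mathbf D(T_l)-w\mathbf D(S_0)-(2q+t)\mathbf D(Z_1)\\
&=\max_{l\ge1}{\rm Tr}[HX_l]+t\,r .
\end{aligned}
$$
The left side is nonnegative, because $\max_x\mathbf D(T_x)=\mathbf D^A(T)\ge\mathbf D(Z)$. Since $W\ge1$, the claim follows from (6) with $c=2Kdr/\beta$. ∎

*Proof of Theorem 1.* Write $\Delta=\mathbf D^{\rm reg}(E)<\infty$ and fix $\varepsilon>0$. We construct relations of the form (5) with $w\to1$, with $\lambda_{\max}(H)\le\Delta+O(\varepsilon)$, and with $\lambda_{\max}(H)-\lambda_{\min}(H)$ bounded.

**Step 1: a family of inputs.** For $\xi=(M,\sigma)\in\mathfrak H\times(0,\infty)$, let $\varphi_\xi$ be the isotropic Gaussian density on $\mathfrak H$ with mean $M$ and standard deviation $\sigma$. Put
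$$
m(\xi)=\int_{\mathfrak D}\varphi_\xi,\qquad S_k(\xi)=S_k(\tau_k(\varphi_\xi)),\qquad F_k(\xi)=m(\xi)\,\mathbf D(S_k(\xi)).
$$
Then $0\le F_k\le k\Delta m$.

The function $F_k$ is continuous. Indeed, a measurement on the reference turns a purification of $\theta_1+\theta_2$ into the flagged mixture of purifications of $\theta_1$ and $\theta_2$. By Lemma 1, $\tau\mapsto({\rm Tr}\,\tau)\mathbf D(S_k(\tau))$ is therefore concave, and so it is continuous at positive definite $\tau$.

Consider the group of maps $g(\omega)=a\omega+Y$ of $\mathfrak H$, where $a>0$ and ${\rm Tr}\,Y=1-a$. Write $|g|=a$. The group acts on parameters by $g\xi=(g(M),|g|\sigma)$, so that $\varphi_{g\xi}$ is the image of the density $\varphi_\xi$ under $g$. For $X\in\mathfrak H$ and $t<1$, let $\Gamma_{X,t}(\omega)=(1-t)\omega+tX$. The continuity equation reads
$$
\partial_t\,\varphi_{\Gamma_{X,t}\xi}\big|_{t=0}=\mathcal L_X\varphi_\xi.\tag{7}
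$$
The maps $\Gamma_{\psi,t}$ with $\psi\in\mathfrak D$ and $0\le t<1$ form a semigroup $\mathcal G$. They send $\mathfrak D$ into itself, so $m(g\xi)\ge m(\xi)$ for $g\in\mathcal G$.

Fix a smooth, compactly supported probability density $\pi$ on the parameter space, independent of $\varepsilon$. Put
$$
\bar m(g)=\int m(g\xi)\pi(\xi)\,d\xi,\qquad\Psi_k(g)=\frac1k\int F_k(g\xi)\pi(\xi)\,d\xi .
$$
Then $0\le\Psi_k\le\Delta\bar m\le\Delta$, and $\bar m\ge m_0:=\bar m({\rm id})>0$ on $\mathcal G$. A change of variables moves the dependence on $g$ from $F_k$ to $\pi$. Hence $\Psi_k$ is smooth, and its derivatives are locally bounded *uniformly in $k$*.

**Step 2: an almost stationary input.** Let
$$
v_k=\sup_{g\in\mathcal G}\big\{\Psi_k(g)+\varepsilon\ln|g|\big\}\in[0,\Delta].
$$
The supremum is attained at some $g_k$ in the compact set $\mathcal G_\varepsilon=\{g\in\mathcal G:|g|\ge e^{-\Delta/\varepsilon}\}$.

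The sequence $v_k$ is bounded and the harmonic series diverges. So $v_{k+1}\le v_k+\varepsilon/(k+1)$ for infinitely many $k$. We consider only these $k$, and put $n=k+1$. Then
$$
\Psi_n(g_k)\le\Psi_k(g_k)+\varepsilon/n.\tag{8}
$$
The derivative of $\Gamma_{X,t}g_k$ at $t=0$ is affine in $X$. Thus there is a Hermitian $G_k$ such that
$$
\Psi_k(\Gamma_{X,t}g_k)=\Psi_k(g_k)+t\,{\rm Tr}[G_kX]+O(t^2),\tag{9}
$$
uniformly in $k$ and in bounded $X$. Take $X$ to be a state and let $t\downarrow0$. The optimality of $g_k$ gives
$$
G_k\le\varepsilon I.\tag{10}
$$

**Step 3: teleportation.** Let $\Omega$ be the compact set of all $\Gamma_{Y_j,-t}\,g\xi$, where $j$ is a frame index, $0\le t\le1$, $g\in\mathcal G_\varepsilon$ and $\xi\in{\rm supp}\,\pi$. For $C\ge1$ put $h_j=\Gamma_{Y_j,-1/C}$.

The function $\varphi_\xi(\omega)$ is smooth, and it is bounded away from zero on $\Omega\times\mathfrak D$. By (7), (9) and Taylor's theorem, we can fix $C$, independently of $k$, so large that for all $j$
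$$
C\varphi_{h_j\xi}+\mathcal L_{Y_j}\varphi_\xi\le(C+\varepsilon)\varphi_\xi\quad\text{on }\mathfrak D,\text{ for all }\xi\in\Omega,\tag{11}
$$
$$
C\Psi_k(h_jg_k)\ge C\Psi_k(g_k)-{\rm Tr}[G_kY_j]-\varepsilon.\tag{12}
$$
Put $b=1+(C+\varepsilon)/n$. For $\xi\in\Omega$, consider
$$
\psi\mapsto b\,\tau_n(\varphi_\xi){\rm Tr}\,\psi-{\rm Sym}\big(\psi\otimes\tau_k(\varphi_\xi)\big)-\frac Cn\sum_j{\rm Tr}[P^0_j\psi]\,\tau_n(\varphi_{h_j\xi}).
$$
This is the sum of the map in Lemma 3 and
$$
\psi\mapsto\frac1n\sum_j{\rm Tr}[P^0_j\psi]\ \tau_n\big((C+\varepsilon)\varphi_\xi-\mathcal L_{Y_j}\varphi_\xi-C\varphi_{h_j\xi}\big).
$$
It is therefore CP, by (11). Lemma 2 yields
$$
S_n(\xi)\succeq\frac1b\,E\otimes S_k(\xi)\ \oplus\ \bigoplus_j\frac{C\,m(h_j\xi)}{bn\,m(\xi)}P_j^0\cdot S_n(h_j\xi)\ \oplus\ Q_\xi\cdot1.\tag{13}
$$
Feeding in any fixed input and using Lemma 1, we get $bF_n\ge F_k$ on $\Omega$. Consequently, as $k\to\infty$,
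$$
\Psi_n(h_jg_k)\ge\frac k{bn}\Psi_k(h_jg_k)=\Psi_k(h_jg_k)-o(1).\tag{14}
$$

**Step 4: averaging.** Write $g=g_k$. By Carathéodory's theorem, some finitely supported probability measure $\pi'$ on ${\rm supp}\,\pi$ gives the same averages as $\pi$ to the finitely many functions $m(g\xi)$, $F_k(g\xi)$, $F_n(g\xi)$ and $F_n(h_jg\xi)$.

Take the flagged mixture of the relations (13) at the points $g\xi$, with weights $\pi'(\xi)m(g\xi)/\bar m(g)$. This is a relation of the form (5) with $w=1/b$. By Lemma 1, its operator $H$ satisfies
$$
b\,\bar m(g)H=\big[(n+C+\varepsilon)\Psi_n(g)-k\Psi_k(g)\big]I-C\sum_j\Psi_n(h_jg)P_j^0 .
$$
In particular, $\lambda_{\max}(H)-\lambda_{\min}(H)\le C\Delta/m_0$. Inserting (8), (14), (12) and (4) gives
$$
b\,\bar m(g)H\le\big[(1+\varepsilon)\Psi_k(g)+2\varepsilon+o(1)\big]I+G_k .
$$
By (10) and $\Psi_k\le\Delta\bar m$, it follows that
$$
\lambda_{\max}(H)\le(1+\varepsilon)\Delta+3\varepsilon/m_0+o(1).
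$$

Fix $\gamma\in(0,\frac12]$ with $2\gamma C\Delta/m_0\le\varepsilon$, and apply Lemma 4. The constant $c(E,\gamma)$ does not depend on $k$, and $1-w\to0$. For large admissible $k$ we obtain $T\succeq E\otimes Z$ with
$$
\max_x\mathbf D(T_x)-\mathbf D(Z)\le\Delta+\varepsilon\,(\Delta+3/m_0+2).
$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## Proof of Theorem 2

Let $\mathfrak C$ be the set of channel relative entropies of order one. Each is at most $r$ on a box below $u_r$. Each is infinite on an unbounded box, as one sees by measuring the two Choi states with the support projection of the second. Hence $\mathfrak C$ is a compact convex set of real functions on bounded boxes, for pointwise convergence.

Let $\mathfrak C_0\subset\mathfrak C$ be the closed set of those $\mathbb D$ with $\mathbb D(T)=\max_x\mathbb D(T_x)$ for all bounded cq boxes $T$. The next lemma adapts the classical principle that extreme monotone functionals on a lattice preserve maxima (cf. [20]).

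**Lemma 5.** *Every extreme point $\mathbb D$ of $\mathfrak C$ lies in $\mathfrak C_0$.*

*Proof.* Fix a bounded cq box $T=\bigvee_{x=1}^LT_x$. A word of length $nN$ can be partitioned into at most $N+L$ groups, each consisting of at most $n$ equal letters. Hence $\big(\bigvee_xT_x^{\otimes n}\big)^{\otimes(N+L)}\succeq T^{\otimes nN}$. Letting $N\to\infty$ gives
$$
\mathbb D\Big(\bigvee_xT_x^{\otimes n}\Big)\ge n\,\mathbb D(T).\tag{15}
$$

On $L$-tuples of bounded boxes define
$$
f^+(F_1,\dots,F_L)=\mathbb D\Big(\bigvee_xF_x\Big),
$$
$$
f^-(F_1,\dots,F_L)=\sup\big\{n\mathbb D(T)+\mathbb D(G):n\ge0,\ F_x\succeq T_x^{\otimes n}\otimes G\text{ for all }x\big\}.
$$
The function $f^+$ is monotone and subadditive, $f^-$ is superadditive, and $0\le f^-\le f^+$ by (15).

The sandwich theorem gives a monotone additive function between them. It has the form $\sum_x\mathbb D_x(F_x)$, with each $\mathbb D_x$ monotone, additive and nonnegative. The two bounds agree at $(G,\dots,G)$ and at $(T_1,\dots,T_L)$. Therefore
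$$
\sum_x\mathbb D_x=\mathbb D,\qquad\sum_x\mathbb D_x(T_x)=\mathbb D(T).\tag{16}
$$

Put $t_x=\mathbb D_x(u_1)$, so that $\sum_xt_x=1$. Since $u_r\otimes u_s$ is equivalent to $u_{r+s}$, monotonicity gives $\mathbb D_x(u_r)=t_xr$. We claim that $\mathbb D_x=t_xD_{\rm KL}$ on bounded classical state boxes.

Let $p\le2^rq$ and $h>D_{\rm KL}(p\|q)$. Conditioning on whether $p^{\otimes n}\le2^{nh}q^{\otimes n}$, write $p^{\otimes n}=(1-\eta_n)p'+\eta_np''$, where $\eta_n\to0$. For large $n$,
$$
p'\le2^{nh+1}q^{\otimes n},\qquad p''\le2^{r_n}q^{\otimes n},\qquad r_n=nr-\log\eta_n .
$$
(The second part is omitted if $\eta_n=0$.) With $z_n=(1-\eta_n)1\oplus\eta_nu_{r_n}$, it follows that
$$
u_{nh+1}\otimes z_n\succeq(p,q)^{\otimes n}.
$$
Moreover, $\mathbb D_x(z_n)\le\mathbb D(z_n)=\eta_nr_n=o(n)$. Hence $\mathbb D_x(p\|q)\le t_xD_{\rm KL}(p\|q)$. Summing over $x$ forces equality, which proves the claim.

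If $t_x=0$, then $\mathbb D_x=0$, because every bounded box lies below some $u_r$. If $t_x>0$, then $\mathbb D_x/t_x$, extended by $\infty$ to unbounded boxes, belongs to $\mathfrak C$. Extremality gives $\mathbb D_x=t_x\mathbb D$. By (16),
$$
\mathbb D(T)=\sum_xt_x\mathbb D(T_x)\le\max_x\mathbb D(T_x).
$$
The reverse inequality is monotonicity. ∎

*Proof of Theorem 2.* Let $\mathbb D'\in\mathfrak C_0$, with restriction $\mathbf D$ to states, and let $E$ be regular. Apply $\mathbb D'$ to the relation in Theorem 1. This gives $\mathbb D'(E)\le\mathbf D^{\rm reg}(E)+\delta$ for every $\delta>0$. Therefore
$$
\mathbb D'(E)=\mathbf D^{\rm reg}(E).\tag{17}
$$

The restriction map $\mathfrak C_0\to\mathfrak K$ is continuous. It is onto, because $\mathbf D^A\in\mathfrak C_0$ by Lemma 1. A continuous surjection from a compact space to a Hausdorff space is a quotient map. So (17) shows that $\mathbf D\mapsto\mathbf D^{\rm reg}(E)$ is continuous on $\mathfrak K$.

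**Existence.** By Lemma 5 and the Krein–Milman theorem, every $\mathbb D\in\mathfrak C$ is the barycenter of a Radon probability measure $\mu'$ on $\mathfrak C_0$. By (17), its image $\mu$ on $\mathfrak K$ satisfies (2). Every element of $\mathfrak C_0$ satisfies (1) on all classical boxes, so $\mathbb D$ does as well.

**Converse.** Every Radon probability measure on $\mathfrak K$ lifts to $\mathfrak C_0$ along the continuous surjection above. The barycenter of a lift lies in $\mathfrak C$ and satisfies (2).

**Uniqueness.** Let $T$ be a cq box whose components $T_x$ are regular. Padding them with maximally mixed states to a common dimension shows that $T$ is equivalent to a regular cq box. By Lemma 1, its integrand in (2) is $e_T(\mathbf D)=\max_x\mathbf D(T_x)$. We have
$$
e_{T\otimes T'}=e_T+e_{T'},\qquad e_{T\vee T'}=\max\{e_T,e_{T'}\}.
$$
Hence the functions $(e_T-e_{T'})/n$ form a rational vector lattice. This lattice separates the points of $\mathfrak K$. It contains the constants, which come from classical state boxes. By the Stone–Weierstrass theorem it is dense in $C(\mathfrak K)$. Thus the numbers $\mathbb D(T)$ determine $\mu$. ∎

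## Proof of Corollary 1

(1⇒2). Let $\mathbb D$ extend $\mathbf D$, and let $\mu'$ be as above. Suppose that, for some regular state box $S$, the function $\mathbb D'\mapsto\mathbb D'(S)$ is not $\mu'$-almost surely constant. Condition $\mu'$ on $\{\mathbb D'(S)>\mathbf D(S)\}$ and on its complement. The two barycenters, restricted to states, decompose $\mathbf D$ into relative entropies of order one that differ at $S$. This contradicts extremality.

Each of these continuous functions therefore equals $\mathbf D(S)$ on the support of $\mu'$. So $\mu$ is the point mass at $\mathbf D$, and (2) gives the claim.

(2⇒3) is immediate.

(3⇒1). Let $\mathbf D=t\mathbf D'+(1-t)\mathbf D''$. Both $\mathbf D^A$ and $t(\mathbf D')^A+(1-t)(\mathbf D'')^A$ extend $\mathbf D$. By (17), their measures are $\delta_{\mathbf D}$ and $t\delta_{\mathbf D'}+(1-t)\delta_{\mathbf D''}$. These coincide by condition 3 and Theorem 2. Hence $\mathbf D'=\mathbf D''$ in $\mathfrak K$. ∎

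## Proof of Theorem 3

Only the last inequality needs proof, and we may assume $d\geq2$. For constant $\varphi$ we have $\mathcal L_\psi\varphi=\kappa\varphi\,{\rm Tr}\,\psi$. Lemma 3 therefore gives the CP inequality
$$
{\rm Sym}(\,\cdot\otimes\tau_{n-1})\le(1+\kappa/n)\,\tau_n{\rm Tr}[\,\cdot\,].
$$
Since ${\rm Sym}_n={\rm Sym}_n\circ({\rm id}\otimes{\rm Sym}_{n-1})$, induction yields
$$
{\rm Sym}_n\le N\,\tau_n{\rm Tr}[\,\cdot\,],\qquad N=\prod_{i=1}^n\Big(1+\frac\kappa i\Big)=\binom{n+\kappa}n .
$$
Apply Lemma 2 with $m=n$, $k=0$ and $\theta=1/N$. It shows that $S_n$ simulates $E^{\otimes n}=(\mathcal M_n,\mathcal N_n)$ with heralded success probability $1/N$.

Choose $\beta\in(0,1)$ with $\mathcal M_n,\mathcal N_n\ge\beta\mathcal R$. Put $a=\beta/(2N)$, and for $0<b\le a$ define the box
$$
E_b=\left(\frac{(1-a)\mathcal M_n-(N-1)a\mathcal R}{1-Na},\ \frac{(1-b)\mathcal N_n-(N-1)b\mathcal R}{1-Nb}\right).
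$$
Both entries are channels. The first is at most $2\mathcal M_n$ and the second is at least $\mathcal N_n/2$. Hence $u_r\succeq E_b$ for some $r$ independent of $b$.

Let $c_1=((a,1-a),(b,1-b))$. Let $c_0$ be the box $((Na,1-Na),(Nb,1-Nb))$ with $u_r$ appended to its second outcome. We claim that
$$
S_n\otimes c_0\succeq E^{\otimes n}\otimes c_1 .
$$
On the first outcome of $c_0$, run the heralded simulation. If it succeeds, output the flag $1$. If it fails, output a maximally mixed state and the flag $2$. On the second outcome of $c_0$, implement $E_b$ and output the flag $2$. The flag $1$ then carries $(a\mathcal M_n,b\mathcal N_n)$ and the flag $2$ carries $((1-a)\mathcal M_n,(1-b)\mathcal N_n)$, as claimed.

It follows that
$$
n\mathbb D(E)\le\mathbf D(S_n)+D_\alpha(c_0)-D_\alpha(c_1)
=\mathbf D(S_n)+\frac1{\alpha-1}\log\frac{Na^\alpha b^{1-\alpha}+O(1)}{a^\alpha b^{1-\alpha}+O(1)}.
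$$
Since $\alpha>1$, the ratio tends to $N$ as $b\to0$. ∎

## Proof of Corollary 2

On regular boxes, $\mathbf D^A=\mathbf D^{\rm reg}$. For $\alpha>1$ this follows from Theorem 3. For $\alpha=1$ it follows from Lemma 1 and (17).

Let $\mathbb D$ be a lower semicontinuous extension that equals $\mathbf D^{\rm reg}$ on regular boxes. For any $E$, the box $E_\eta=(1-\eta)E+\eta\mathcal R$ is regular and satisfies $E\succeq E_\eta$. Hence
$$
\mathbb D(E)\le\liminf_{\eta\downarrow0}\mathbf D^{\rm reg}(E_\eta)\le\mathbf D^{\rm reg}(E)\le\mathbb D(E).
$$
If $\mathbf D$ is lower semicontinuous, then so is $\mathbf D^A$, being a supremum of such functions. This proves part 1 and the existence claim in part 2. Uniqueness follows from the same inequalities together with Corollary 1 or Theorem 3. ∎

## Proof of Theorem 4

Fix $0<t<\min\{1,\alpha/(1-\alpha)\}$. Let $U=e^{it\mathsf Z}$, where $\mathsf Z$ is the Pauli matrix. For $0<\eta<1$, consider the regular qubit box $E$ given by
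$$
\mathcal N=(1-\eta)\,{\rm id}+\eta\mathcal R,\qquad\mathcal M=U\mathcal N(\cdot)U^\dagger .
$$

**An upper bound on $\mathbf D^{\rm reg}$.** Let $\sigma$ be an output of ${\rm id}\otimes\mathcal N^{\otimes n}$. After restricting the reference, $\sigma$ is positive definite. The corresponding output of $\mathcal M^{\otimes n}$ is $V\sigma V^\dagger$, where $V=U^{\otimes n}$.

All Pauli weights of $\mathcal N$ lie in $[\eta/4,1]$. So for each output qubit $i$,
$$
\tfrac\eta4\,\sigma\le\mathsf Z_i\sigma\mathsf Z_i\le\tfrac4\eta\,\sigma .
$$
Operator monotonicity of the logarithm gives $\|[\mathsf Z_i,\log\sigma]\|\le\log(4/\eta)$. The Umegaki relative entropy of the two outputs is thus at most
$$
\|\log\sigma-V^\dagger(\log\sigma)V\|\le nt\log(4/\eta).
$$
Since $\mathbf D$ is at most the Umegaki relative entropy, $\mathbf D^{\rm reg}(E)\le t\log(4/\eta)$.

**A lower bound on $\mathbf D^A$.** The inputs $U^\dagger|+\rangle$ and $|-\rangle$ are not orthogonal, so their divergence is finite and independent of $\eta$. Their outputs form the classical box $\big((1-\frac\eta2,\frac\eta2),(\frac\eta2,1-\frac\eta2)\big)$. Hence
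$$
\mathbf D^A(E)\ge\min\Big\{1,\frac\alpha{1-\alpha}\Big\}\log\frac1\eta-O(1).
$$
Fix $\eta$ so small that $\mathbf D^A(E)>\mathbf D^{\rm reg}(E)$.

**A second extension.** Let $\mathfrak B$ be the semigroup of boxes that lie below some state box with finite $\mathbf D$. On $\mathfrak B$, put $f^-=\mathbf D^{\rm reg}$ and
$$
f^+(F)=\inf\big\{k\,\mathbf D^{\rm reg}(E)+\mathbf D(S):k\ge0,\ S\text{ a state box},\ E^{\otimes k}\otimes S\succeq F\big\}.
$$
The function $f^-$ is superadditive, and $f^+$ is monotone and subadditive. Also $f^-\le f^+$, because $\mathbf D^{\rm reg}(E^{\otimes k}\otimes S)=k\mathbf D^{\rm reg}(E)+\mathbf D(S)$. The two functions agree at $E$ and on the state boxes in $\mathfrak B$.

Take a monotone additive $f$ between them, and set $f=\infty$ outside $\mathfrak B$. The set $\mathfrak B$ is closed downwards, and a tensor product lies in it exactly when both factors do. So $f$ is an extension of $\mathbf D$. It satisfies $f(E)=\mathbf D^{\rm reg}(E)<\mathbf D^A(E)$. ∎
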